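# Embedding Is Easier than Generating: A Dichotomy for Steganography over Boolean Constraint Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which finite sets of Boolean constraints admit efficient and secure steganography when coverdocuments are random solutions of an unknown formula. For Horn, dual Horn, 2-CNF and affine constraints, an $n$-bit document of entropy $\eta$ can carry $\Omega(\eta/\log n)$ hidden bits, although generating such a document may be NP-hard. For every other constraint set only $O(\log n)$ bits are possible, even at entropy $n^{0.99}$, provided that unique signatures exist. For unrestricted DNF and decision tree channels we prove the logarithmic bound without any assumption.

## 1 Introduction

In steganography a sender hides a message in a sequence of documents that must look like ordinary output of a channel. She is watched by a warden who may know the channel exactly, whereas she can only draw samples from it. Rejection sampling hides $\Theta(\log n)$ bits per $n$-bit document in polynomial time, and no method that works for all channels does better [6,12]. A higher *rate* requires structure. Grey-box steganography [17] therefore assumes that the channel belongs to a known family, and asks which families help.

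Ernst, Liśkiewicz and Reischuk [8] divide the task into two stages: learn a description of the channel, then use it to generate a document that encodes the message. They carry this out for $k$-term DNF formulas. They also point out that $k$-CNF formulas are easy to learn, but that embedding appears infeasible for them, since their solutions are hard to find.

This suggests that high rates require channels whose documents can be generated efficiently. We show that they do not, and we locate the actual boundary for all channels described by Boolean constraints of bounded arity.

**Generating and Embedding: Known Results.** Embedding algorithms for monomials, decision trees and DNF formulas with a given description appear in [17]. In each of these classes uniform solutions are easy to generate. For conjunctions of constraints this fails quickly. The independent sets of a graph are described by clauses $\bar x_i\vee\bar x_j$, which are both Horn and 2-CNF, and they cannot be generated almost uniformly unless $RP=NP$ [15,22].

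Samples do not remove this obstacle. Using signature schemes, De, Diakonikolas and Servedio [5] proved that no generator can be learned efficiently from random solutions of 3-CNF or even monotone 2-CNF formulas. Berndt and Liśkiewicz [1] used signatures to construct channels that are hard for steganography. On the positive side, Filler and Fridrich [9] embed by sweeps of a Gibbs sampler for a known local distortion model. We are not aware of an earlier superlogarithmic rate guarantee for general Horn or 2-CNF channels.

**Our Contribution.** Fix a finite set $\Gamma$ of Boolean relations. Let the documents be uniform solutions of an unknown $\Gamma$-formula with at least $2^\eta$ solutions, where $\eta=n^\alpha$ and $0<\alpha<1$. Our main result (Theorem 2) is that there are exactly two cases.

- If $\Gamma$ is Horn, dual Horn, 2-CNF or affine, rate $\Omega(\eta/\log n)$ is achievable. This is within a logarithmic factor of the entropy.
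- Otherwise the rate is $O(\log n)$, even if sender and receiver know the formula. Rejection sampling is then optimal up to a constant factor.

The second case assumes unique signatures. The first needs no assumption if a one-time key is used, and the stegodocuments then have exactly the channel distribution. The four classes are those of Schaefer [21]. They also form the boundary for enumerating solutions [4], but not for generating them at random.

The positive result extends to channels whose formula changes arbitrarily with the history. If the entropy is linear, we hide $\Omega(n)$ bits per document for a receiver who knows only the key. The same rate holds for *all* $k$-CNF channels whose entropy exceeds $(1-1/k)n$ by a linear amount.

Finally, bounded arity is essential. A single clause of unbounded length forces rate $O(\log n)$ unconditionally. Thus the negative result of [8] on learning unrestricted DNF formulas cannot be circumvented by any other design of a stegosystem. Table 1 summarizes the picture.

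**Table 1.** Secure rates in polynomial time for unknown memoryless channels of entropy at least $\eta=n^\alpha$.

| Support of the channel | Generation from a description | Bits per document |
|---|---|---|
| $k$-term DNF, $k$ fixed | easy | superlogarithmic [8] |
| 2-CNF, Horn $k$-CNF, dual Horn $k$-CNF | hard | $\Omega(\eta/\log n)$ (Theorem 2) |
| affine constraints | easy | $\Omega(\eta/\log n)$ (Theorem 2) |
| any other finite $\Gamma$, e.g. 3-CNF | hard | $\Theta(\log n)$ (Theorem 2) |
| unrestricted DNF, decision trees | easy | $\Theta(\log n)$ (Theorem 5) |

Our encoder never generates a document from scratch. It takes one sample and moves it along matchings of the solution set, which preserves the uniform distribution without any need for mixing. The main step is to find large, efficiently computable matchings for every Horn formula, including those in which no single bit of a solution can be flipped.

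## 2 Preliminaries

Let $\mathcal X=\{0,1\}^n$. We identify $x\in\mathcal X$ with the set $\{i\mid x_i=1\}$, and write $x_{<i}$ and $x_{>i}$ for its elements below and above $i$. Logarithms are binary, and $n$ is assumed sufficiently large. Throughout, $\eta$ is a given integer with $\log^2 n\le\eta\le n$, and
$$\rho:=\eta/\log(2n/\eta).$$
Note that $\rho\ge\eta/\log n$, and that $\rho=\Omega(n)$ if $\eta=\Omega(n)$.

Let $\Gamma$ be a fixed finite set of Boolean relations. A *$\Gamma$-constraint* applies one of them to a tuple of variables, with repetitions allowed. A *$\Gamma$-formula* $\varphi$ is a conjunction of such constraints, and $\mathtt{sat}(\varphi)$ is its set of solutions. A clause is *Horn* if it has at most one positive literal, and *dual Horn* if it has at most one negative literal. We call $\Gamma$ *Schaefer* if all its relations are definable by Horn clauses, or all by dual Horn clauses, or all by 2-CNF formulas, or all by linear equations over $\mathbb F_2$.

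A *polymorphism* of $\Gamma$ is a Boolean function that, applied coordinatewise to tuples of any $R\in\Gamma$, yields a tuple of $R$. We use the following known facts.

**(F1)** If $\Gamma$ is not Schaefer, every polymorphism of $\Gamma$ is a constant, a projection or a negated projection (Post and Schaefer, see [2]).

**(F2)** Let $\psi$ be a $k$-CNF formula. For a solution $x$, let $I(x)$ count the coordinates whose flip falsifies $\psi$. Then $\sum_{x\in\mathtt{sat}(\psi)}2^{-n+I(x)/k}\le1$ [20].

**(F3)** There are constants $R_0,\theta\in(0,1)$ and binary codes of every large length and rate at least $R_0$ that can be encoded, and decoded from a fraction $\theta$ of errors, in polynomial time [16].

**(F4)** If $Y_1,\dots,Y_T\in[0,1]$ each have expectation at most $p$ conditioned on the past, then $\Pr[\sum_tY_t\ge(p+\gamma)T]\le e^{-2\gamma^2T}$ for $\gamma>0$ (Azuma–Hoeffding).

We fix $\varepsilon:=\theta/8$.

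## 3 Steering Random Solutions of Boolean Constraints

Given a uniform solution $x$ and a uniform string $r$, we want to compute another uniform solution that reveals much about $r$.

**Definition 1.** *A* switching system *for a nonempty set $Y\subseteq\mathcal X$ is a sequence of involutions $\tau_1,\dots,\tau_n$ of $Y$ such that, whenever $\tau_i(x)\ne x$, the first coordinate in which the two differ is $i$. Let $p_i$ be the fraction of $Y$ moved by $\tau_i$. The* weight *of the system is $\sum_ip_i$.*

```
Input: switching system τ for Y; x ∈ Y; r ∈ {0,1}^n
for i ← 1 to n do
    if x_i ≠ r_i then x ← τ_i(x);
return x;
```
**Algorithm 1.** $\mathtt{Sweep}_\tau(x,r)$

**Lemma 1.** *If $x\in Y$ and $r\in\mathcal X$ are uniform and independent, then $y=\mathtt{Sweep}_\tau(x,r)$ is uniform on $Y$, and $\Pr[y_i=r_i]=(1+p_i)/2$ for every $i$.*

*Proof.* Suppose that the current point is uniform before step $i$. It is independent of $r_i$, so the outcome of the test is a fair coin independent of the point. The step thus applies either the identity or the permutation $\tau_i$, and the point remains uniform.

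If $\tau_i$ moves the current point, coordinate $i$ equals $r_i$ after the step. Otherwise it does so with probability $1/2$. Later steps leave this coordinate unchanged. □

Consider in particular a family $\Delta\subseteq\mathcal X$ that is closed under subsets. Let $\tau_i$ flip coordinate $i$ whenever the result lies in $\Delta$, and denote the resulting procedure by $\mathtt{Sweep}_\Delta$. This is an ordinary Gibbs sweep. Since deleting an element is always possible,
$$\mathtt{Sweep}_\Delta(S,r)\subseteq r\qquad\text{for all }S\in\Delta.\tag{1}$$

**Computing Switches from Horn Formulas.** Let $Y$ be the nonempty solution set of a Horn formula. It is closed under intersection. If $S$ is contained in some solution, there is hence a least such solution $\mathrm{cl}(S)$. Unit propagation computes it, or detects that none exists. We say that $S$ *generates* $\mathrm{cl}(S)$.

**Definition 2.** *The* basis *$B(x)$ of $x\in Y$ is the generating set $S$ of $x$ that minimizes $\mathrm{val}(S):=\sum_{i\in S}2^i$. Let $\Delta:=\{B(x)\mid x\in Y\}$.*

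Canonical generators of this kind are familiar from the study of closed itemsets, see e.g. [7]. We prove the properties that we need.

**Lemma 2.** *The family $\Delta$ is closed under subsets. The bijection $B:Y\to\Delta$, its inverse, and membership in $\Delta$ are computable in polynomial time.*

*Proof.* Every set between $x$ and a generating set of $x$ generates $x$. We can therefore determine $B(x)$ for $i=n,\dots,1$ in turn: $i$ is omitted exactly if $x_{<i}\cup B(x)_{>i}$ generates $x$. The inverse of $B$ is $\mathrm{cl}$, and $S\in\Delta$ holds exactly if $\mathrm{cl}(S)$ exists and has basis $S$.

Let $A\subseteq B(x)$ and $A':=B(\mathrm{cl}(A))$. The set $A'\cup(B(x)\setminus A)$ lies in $x$ and its closure contains $B(x)$, so it generates $x$. Hence
$$\mathrm{val}(B(x))\le \mathrm{val}(A')+\mathrm{val}(B(x))-\mathrm{val}(A).$$
Thus $\mathrm{val}(A)\le\mathrm{val}(A')$, and the minimality of $A'$ gives $A=A'\in\Delta$. □

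Bases are useful to a receiver who knows the formula. For one who does not, we need control of the visible coordinates. The next lemma provides it.

**Lemma 3.** *$Y$ has a switching system of weight $2\,\mathbb E_{x\in Y}|B(x)|$ that can be evaluated in polynomial time.*

*Proof.* Fix $i$. For every $x\in Y$ with $i\in B(x)$ put
$$x^-:=\mathrm{cl}\bigl(x_{<i}\cup B(x)_{>i}\bigr).$$
Since $x_{<i}\subseteq x^-\subseteq x$, the two solutions agree below $i$. Since $B(x)\subseteq x^-\cup\{i\}\subseteq x$, we have
$$x=\mathrm{cl}(x^-\cup\{i\}).\tag{2}$$
Because $\mathrm{val}(x_{<i})<2^i$, the set $x_{<i}\cup B(x)_{>i}$ has smaller value than $B(x)$ and cannot generate $x$. So $x^-\neq x$, and (2) implies $i\notin x^-$.

By (2) the map $x\mapsto x^-$ is injective. Its arguments contain $i$ and its values do not, so the pairs $\{x^-,x\}$ are disjoint. Let $\tau_i$ exchange the members of each pair and fix all other solutions. Then $p_i=2\Pr[i\in B(x)]$, and summing over $i$ gives the weight.

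To evaluate $\tau_i(z)$ when $i\in z$, test whether $i\in B(z)$ and, if so, compute $z^-$. When $i\notin z$, the only possible partner is $x=\mathrm{cl}(z\cup\{i\})$ by (2). Test whether it exists and satisfies $i\in B(x)$ and $x^-=z$. □

**Lemma 4.** *Let $|Y|\ge2^{\eta-1}$ and let $B:Y\to\mathcal X$ be injective. Then $|B(x)|\le\rho/16$ holds for at most a fraction $2^{1-\eta/2}$ of all $x\in Y$.*

*Proof.* Put $\Lambda:=\log(2n/\eta)\ge1$ and $s:=\rho/16=\eta/(16\Lambda)$. At most $(en/s)^s$ sets have size at most $s$. Since $\log(en/s)=\Lambda+\log(8e\Lambda)\le8\Lambda$, this number is at most $2^{\eta/2}$. □

**Theorem 1.** *Let $\Gamma$ be Schaefer. Every satisfiable $\Gamma$-formula $\psi$ determines a switching system $\tau$ for $\mathtt{sat}(\psi)$ and a bijection $B$ from $\mathtt{sat}(\psi)$ onto a family $\Delta$ closed under subsets. Given $\psi$, the maps $\tau_i$, $B$, $B^{-1}$ and membership in $\Delta$ are computable in deterministic polynomial time. If $|\mathtt{sat}(\psi)|\ge2^{\eta-1}$, then*

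1. *$|B(x)|>\rho/16$ for all but a fraction $2^{1-\eta/2}$ of the solutions, and*
2. *$\tau$ has weight at least $\rho/16$.*

*Proof.* For Horn formulas use Lemmas 2 and 3.

In the dual Horn case let $a:=1^n$. In the 2-CNF case let $a$ be the solution found by a fixed deterministic 2-SAT algorithm. Both times $\psi(x\oplus a)$ is a Horn formula. For 2-CNF this holds because $0^n$ satisfies it, so each clause has a negative literal. Take $B'$ and $\tau'$ for this Horn formula and set $B(x):=B'(x\oplus a)$ and $\tau_i(x):=\tau'_i(x\oplus a)\oplus a$.

In the affine case, Gaussian elimination writes $\mathtt{sat}(\psi)$ as a coset of the span of vectors $v_i$, $i\in P$, where $v_i$ has its first 1 at position $i$. Let $\tau_i(x):=x\oplus v_i$ for $i\in P$, and let the other $\tau_i$ be the identity. The map $B(x):=x\cap P$ is a bijection onto the subsets of $P$.

In all cases the weight equals $2\,\mathbb E|B(x)|$. Both claims now follow from Lemma 4, as $2^{1-\eta/2}\le1/2$. □

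For formulas with very many solutions, single flips suffice.

**Lemma 5.** *For a $k$-CNF formula with at least $2^{\eta-1}$ solutions, flipping coordinate $i$ whenever the result is a solution defines a switching system of weight at least $n-k(n-\eta+1)$.*

*Proof.* The weight is $n-\mathbb E I(x)$. By (F2) and convexity, $2^{\eta-1}\,2^{-n+\mathbb EI(x)/k}\le1$. □

**Learning a Common Hypothesis.** As in [8], the hypothesis must have no false positives. In addition, two parties with independent samples should obtain the same formula. We use the random threshold technique of [13].

Let $M=\mathrm{poly}(n)$ be the number of $\Gamma$-constraints and let $J$ be the least power of two with $J\ge M/\varepsilon$. Put
$$\xi:=\varepsilon/(4JM),\qquad N_0:=\lceil(n+\ln(2M))/(2\xi^2)\rceil.$$
For $j\in\{1,\dots,J\}$, the procedure $\mathtt{Learn}(j)$ draws $N_0$ uniform solutions of the unknown $\Gamma$-formula $\varphi$. It returns the conjunction $\psi$ of all $\Gamma$-constraints that are violated by at most a fraction $3\xi j$ of them. Call $\psi$ *good* if $|\mathtt{sat}(\psi)|\ge(1-\varepsilon)|\mathtt{sat}(\varphi)|$.

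**Lemma 6.** *The inclusion $\mathtt{sat}(\psi)\subseteq\mathtt{sat}(\varphi)$ always holds. For every $j$, the formula $\psi$ is good with probability at least $1-e^{-n}$. Two independent runs with the same uniform $j$ return different formulas with probability at most $\varepsilon+2e^{-n}$.*

*Proof.* The constraints of $\varphi$ are never violated, so they all occur in $\psi$.

By Hoeffding's inequality, except with probability $e^{-n}$ all $M$ observed frequencies are within $\xi$ of the true violation probabilities. Each constraint of $\psi$ then has violation probability at most $4\xi J=\varepsilon/M$, so $\psi$ is good.

Each true violation probability is within $\xi$ of at most one threshold. Hence at most $M\le\varepsilon J$ values of $j$ allow two accurate runs to disagree. □

**A Negative Result.** All remaining constraint sets simulate circuits while adding only a constant amount of entropy. The proof uses the indicator construction of [14].

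**Lemma 7.** *Suppose that $\Gamma$ is not Schaefer. Let $V$ be a circuit of $g$ NAND gates in which every input is used, and let $n\ge14g+2$. One can construct in polynomial time a $\Gamma$-formula on $n$ variables whose solutions consist of at most $2^{12}$* degenerate *ones and exactly $D$* representations *of each input accepted by $V$. Here $1\le D\le2^{12}$ does not depend on the input. Inputs and their representations can be computed from each other in polynomial time.*

*Proof.* Take 16 variables $z_e$, $e\in\{0,1\}^4$. For every $R\in\Gamma$ and every matrix with four rows from $R$ and columns $e_1,\dots,e_k$, impose $R(z_{e_1},\dots,z_{e_k})$. The solutions of this gadget are exactly the truth tables of the 4-ary polymorphisms. By (F1):

- If $(z_{0000},z_{1111})=(0,1)$, the solution is one of the four projections. On these, $(z_{0011},z_{0101},z_{1110})$ runs through each row of the NAND table once.
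- If $z_{0000}=z_{1111}$, all 16 variables are equal.
- The value $(1,0)$ occurs only if negation is a polymorphism.

Use one gadget per gate, identifying $z_{0011},z_{0101},z_{1110}$ with its two input wires and its output wire. Identify all copies of $z_{0000}$ with one variable $z_\bot$. Identify all copies of $z_{1111}$, and the output of $V$, with one variable $z_\top$.

The solutions with $(z_\bot,z_\top)=(0,1)$ correspond bijectively to the accepted inputs. Those with $(1,0)$ are their complements if negation is a polymorphism, and do not exist otherwise. At most two solutions have $z_\bot=z_\top$, and these are the degenerate ones.

So far there are at most $14g+2$ variables. A redundant gate adds 12 more. We reach exactly $n$ by adding such gates and at most 11 unconstrained variables, which multiplies all counts by the same factor of at most $2^{11}$. □

## 4 Constraint Channels for Steganography

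We use the model of [8,12], with $n$ as security parameter. A *channel* $\mathcal C$ assigns a distribution $\mathcal C_h$ on $\mathcal X$ to each history $h$ of earlier documents. Histories have polynomial length. The channel is *memoryless* if $\mathcal C_h$ does not depend on $h$.

A *stegosystem* consists of two probabilistic polynomial-time algorithms that share a random key. The encoder receives $h$ and a message $\mu\in\{0,1\}^m$, may sample the channel at any history, and outputs $\ell$ documents. Here $m$ and $\ell$ are polynomially bounded functions of $n$, and $m/\ell$ is the *rate*. A *blind* decoder, as in [8], receives only the key and the documents. An *informed* decoder also receives $h$ and may sample the channel.

The *unreliability* on a family of channels is the probability of a decoding error, maximized over the channel, $h$ and $\mu$. A *warden* is a polynomial-size circuit that may depend on the channel and may sample it. It submits pairs $(h,\mu)$ and tries to distinguish the encoder's answers from $\ell$ successive channel documents. The system is *reliable* if its unreliability is negligible, and *secure* if every warden has negligible advantage. It is *perfectly one-time secure* if, for all $h$ and $\mu$, its output under a random key has exactly the channel distribution.

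**Definition 3.** *Let $\mathcal F_{\Gamma,\eta}$ be the family of channels for which every $\mathcal C_h$ is uniform on the solutions of some $\Gamma$-formula $\varphi_h$ with $|\mathtt{sat}(\varphi_h)|\ge2^\eta$. Let $\mathcal F^0_{\Gamma,\eta}$ consist of its memoryless members.*

A *unique signature scheme* has a deterministic verifier that accepts exactly one signature per message under each honestly generated public key. We require existential unforgeability under chosen-message attacks by polynomial-size circuits. Such schemes are constructed from number-theoretic assumptions in [18,19].

**Theorem 2 (Dichotomy).** *Assume that unique signature schemes exist. Let $\Gamma$ be a finite set of Boolean relations, $0<\alpha<1$ and $\eta=\lceil n^\alpha\rceil$.*

1. *If $\Gamma$ is Schaefer, then $\mathcal F^0_{\Gamma,\eta}$ has a secure and reliable stegosystem of rate $\Omega(\eta/\log n)$ with a blind decoder.*
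2. *Otherwise every secure and reliable stegosystem for $\mathcal F^0_{\Gamma,\eta}$ has rate $O(\log n)$, even if the decoder is informed and both parties are given the formula.*

The first part will follow from a more general, unconditional statement.

**Theorem 3.** *If $\Gamma$ is Schaefer, there are reliable and perfectly one-time secure stegosystems*

*(a) for $\mathcal F_{\Gamma,\eta}$, with an informed decoder and rate $\Omega(\rho)$;*

*(b) for $\mathcal F^0_{\Gamma,\eta}$, with a blind decoder and rate $\Omega(\rho)$;*

*(c) for $\mathcal F_{\Gamma,\eta}$, with a blind decoder and rate $\Omega(\rho^2/n)$.*

*If $\Gamma$ is any set of relations of arity at most $k$ and $\eta\ge(1-1/k+\gamma)n$ for a constant $\gamma>0$, there is such a system*

*(d) for $\mathcal F_{\Gamma,\eta}$, with a blind decoder and rate $\Omega(n)$.*

All four systems encode the message with the code of (F3) and mask it with the key. The masked string then serves as the randomness $r$ of Algorithm 2. Driving a sampler by a random-looking codeword is also the principle of the watermarks in [3], and our use of a random matrix is related to wet paper codes [10].

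```
Input: history h; threshold index j; r ∈ {0,1}^n; mode
ψ ← Learn(j), using samples of C_h;
draw a fresh sample x of C_h;
if x ∉ sat(ψ) then return x;
if mode = basis  then return B⁻¹(Sweep_Δ(B(x), r));
if mode = direct then return Sweep_τ(x, r);
```
**Algorithm 2.** $\mathtt{Embed}(h,j,r,\text{mode})$. The objects $B,\Delta,\tau$ are those of Theorem 1 for $\psi$. In case (d), $\tau$ is that of Lemma 5.

**Correctness Proof.** We first treat security. Suppose that $r$ is uniform and independent of $j$ and of the past, and fix $\psi$. By Lemma 6, $\mathtt{sat}(\psi)$ lies in the support of $\mathcal C_h$. Samples outside $\mathtt{sat}(\psi)$ are returned unchanged. Conditioned on $x\in\mathtt{sat}(\psi)$, the sample is uniform on this set, and by Lemma 1 so is the output. The output therefore has distribution exactly $\mathcal C_h$, whether or not $\psi$ is good.

In each system below, every call masks $r$ with a fresh uniform pad $s$ from the key. Perfect one-time security follows by induction on the documents. It remains to specify the systems and to bound their rate and unreliability.

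*Part (a).* Let $b:=\lfloor\rho/32\rfloor$ and $T:=n$. Split a codeword of length $bT$ into $T$ blocks of $b$ bits. For each block $c$ the key contains independent uniform
$$A\in\mathbb F_2^{n\times b},\qquad s\in\mathcal X,\qquad j\in\{1,\dots,J\}.$$
The encoder sends $y:=\mathtt{Embed}(h,j,Ac\oplus s,\text{basis})$ and appends $y$ to $h$. The decoder runs $\mathtt{Learn}(j)$ at the same history as the encoder, computes $B(y)$ for the formula it obtains, and solves
$$(Ac'\oplus s)_i=1\qquad\text{for all }i\in B(y)\tag{3}$$
for $c'$. If any step fails, it takes $c'=0$.

By Lemma 6 and Theorem 1, except with probability $2\varepsilon+3e^{-n}+2^{1-\eta/2}$, both parties hold the same good $\psi$, the sample $x$ satisfies it, and $|B(y)|>\rho/16$. In this event $c$ solves (3), by (1).

Because of the pad, $r=Ac\oplus s$ is independent of $A$. Thus $A$ is independent of the two formulas, $x$ and $y$ taken together. A fixed $c'\ne c$ solves (3) only if $A(c\oplus c')$ vanishes on $B(y)$, which has probability $2^{-|B(y)|}$. So a second solution exists with probability at most $2^{b-\rho/16}=o(1)$.

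Conditioned on the past, a block is therefore wrong with probability at most $2\varepsilon+o(1)\le\theta/2$. By (F4), more than a fraction $\theta$ of the blocks are wrong with probability at most $e^{-\theta^2T/2}$. Otherwise the code recovers the message. The rate is at least $R_0b$.

*Part (b).* The encoder begins by sending $N_0$ unmodified samples. Both parties run $\mathtt{Learn}(1)$ on these documents and use the resulting $\psi$ for all blocks. They then continue as in (a) with $T:=N_0\ge n$.

The security argument holds for each fixed $\psi$, so it still applies. The formula is good except with probability $e^{-n}$, and for a good $\psi$ the error analysis of (a) applies. The rate is at least $R_0b/2$.

*Parts (c) and (d).* For good $\psi$ the switching system has weight at least $W$, where $W=\rho/16$ in (c) by Theorem 1, and $W=k\gamma n-k$ in (d) by Lemma 5. Put
$$\beta:=W/(4n),\qquad L:=\lceil\ln(2/\theta)/(2\beta^2)\rceil.$$
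Split a codeword of length $n^2$ into $n$ blocks of $n$ bits. Each block $c$ is sent in $L$ consecutive documents. For each document the key contains a fresh pad $s\in\mathcal X$ and a uniform shift $d\in\mathbb Z_n$. (Deriving $d$ from $2n$ key bits changes only the unreliability, by an exponentially small amount.) With indices modulo $n$, the encoder sets
$$r_{i+d}:=c_i\oplus s_{i+d}$$
and sends $y:=\mathtt{Embed}(h,1,r,\text{direct})$. The decoder counts $y_{i+d}\oplus s_{i+d}$ as a vote for $c_i$ and takes the majority of the $L$ votes.

A vote is correct exactly if $y_{i+d}=r_{i+d}$. Condition on the past. Because of the pad, $(r,y)$ is independent of $d$. Whenever $x\notin\mathtt{sat}(\psi)$, each coordinate of $y$ agrees with $r$ with probability $1/2$. Together with Lemmas 1 and 6, this shows that the vote is correct with probability
$$\frac1n\sum_{u=1}^n\Pr[y_u=r_u]\ \ge\ \frac12+(1-e^{-n})(1-\varepsilon)\frac{W}{2n}\ \ge\ \frac12+\beta .$$
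By (F4), each majority is wrong or tied with probability at most $e^{-2\beta^2L}\le\theta/2$, conditioned on all earlier blocks. Now apply (F4) to the fractions of wrong bits in the $n$ blocks. The overall fraction exceeds $\theta$ with probability at most $e^{-\theta^2n/2}$. The rate is at least $R_0n/L=\Omega(W^2/n)$. This completes the proof of Theorem 3. □

**Short and Reusable Keys.** The passage to computational security is standard. As in [6,12], the pseudorandom function must resist distinguishers that can sample the channel. For memoryless channels, ordinary security against circuits suffices, because the samples can be fixed as advice.

**Lemma 8.** *Given such a pseudorandom function $F$, each system of Theorem 3 yields a secure and reliable system with an $n$-bit key, the same type of decoder, and at least half the rate.*

*Proof.* First send $\lceil n/\eta\rceil\le\ell$ unmodified documents, and call this sequence $\nu$. Then run the one-time system with the key $F_K(\nu,1),F_K(\nu,2),\dots$.

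Replacing $F_K$ by a random function changes the unreliability and the warden's advantage negligibly. Each value of $\nu$ has probability at most $2^{-n}$, so among $\zeta$ challenges a value repeats with probability at most $\zeta^22^{-n}$. Until that happens, the experiment coincides with one that uses a fresh one-time key for every challenge. In that experiment the advantage is zero. □

Signatures imply one-way functions and hence pseudorandom functions [11]. So Theorem 3(b) and Lemma 8 prove the first part of Theorem 2.

**Channels with Logarithmic Rate.** Our upper bounds on the rate use a counting argument in the style of [6]. Consider a memoryless channel and an encoder that draws at most $N\ge1$ samples. We regard the samples as a list of length $N$ drawn in advance.

**Lemma 9.** *Let $Z$ be a set of at most $z$ documents determined by the channel and this list. If the unreliability is at most $u$ and the message is uniform, then all $\ell$ output documents lie in $Z$ with probability at most $u+z^\ell2^{-m}$.*

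*Proof.* Fix the list, the key, and the decoder's coins and samples. All of these are independent of the message. The decoder maps $Z^\ell$ to at most $z^\ell$ messages. For any other message, an output in $Z^\ell$ causes a decoding error. □

The next proof adapts the signature technique of [1,5]. A random tag prevents the encoder from recombining parts of different samples. This allows entropy $n^\alpha$ for every $\alpha<1$.

**Theorem 4.** *Assume that unique signature schemes exist. Suppose that $\Gamma$ is not Schaefer, and let $0<\alpha<1$ and $\eta=\lceil n^\alpha\rceil$. Consider a stegosystem for $\mathcal F^0_{\Gamma,\eta}$ that draws at most $N$ samples, has unreliability at most $1/5$, and gives every warden advantage at most $1/5$. Its rate is at most $\log(N+1)+13$, even if the decoder is informed and both parties are given the formula.*

*Proof.* Generate a signature key pair with security parameter $\lambda:=\lfloor n^\delta\rfloor$, where $\delta>0$ is chosen below. A *certificate* consists of a tag $t\in\{0,1\}^\lambda$, bits $u_1,\dots,u_\eta$, and the signatures of the $\eta$ messages $(t,i,u_i)$. By uniqueness there are exactly $2^{\lambda+\eta}$ certificates.

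Certificates are recognized by a NAND circuit of size at most $\eta\lambda^c$, where $c$ depends only on the scheme. Choose $\delta$ with $\alpha+c\delta<1$. Lemma 7 then gives a $\Gamma$-formula $\varphi$ on $n$ variables, which defines a channel in $\mathcal F^0_{\Gamma,\eta}$.

Run the encoder on this channel with a uniform message. Let $Z$ consist of the degenerate solutions and all representations of certificates that occur in the sample list. Then $|Z|\le z:=2^{12}(N+1)$.

We claim that the encoder outputs an element of $\mathtt{sat}(\varphi)\setminus Z$ only with negligible probability, taken also over the key pair. A forger computes $\varphi$ from the public key. It produces $N$ samples by choosing tags and bits uniformly, requesting their signatures, and choosing uniform representations. This list is within statistical distance $N2^{12-\lambda-\eta}$ of a true one. Its tags are distinct except with probability $N^22^{-\lambda}$.

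The forger runs the encoder on the list. An output in $\mathtt{sat}(\varphi)\setminus Z$ represents a new certificate. Either its tag is new, or it shares the tag with exactly one sampled certificate and, by uniqueness, differs from it in some bit $u_i$. In both cases it contains a valid signature that was never requested. This proves the claim.

A warden can evaluate $\varphi$, so some output violates $\varphi$ with probability at most $1/5$. Hence all outputs lie in $Z$ with probability at least $4/5-o(1)$. Lemma 9, averaged over the key pair, gives $z^\ell2^{-m}\ge1/2$. Therefore $m/\ell\le\log z+1$. □

Since $N$ is polynomial in $n$, this completes the proof of Theorem 2.

The upper bound carries over to the larger family $\mathcal F_{\Gamma,\eta}$. By Theorem 3(a) and Lemma 8, the dichotomy thus also holds for history-dependent channels with informed decoders. With blind decoders it holds for every $\alpha>1/2$, where Theorem 3(c) gives rate $\Omega(n^{2\alpha-1}/\log^2n)$.

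**Clauses of Unbounded Length.** Our last result needs no assumption and no bound on the running time. Consider the memoryless channels that are uniform on the solutions of a single nonempty clause. They have entropy at least $n-1$, and a tautological clause gives the uniform distribution on $\mathcal X$.

**Theorem 5.** *Suppose that a stegosystem for this family draws at most $N\le2^{n/50}$ samples and has unreliability at most $1/4$ and rate at least $\log N+2$. Then for some clause with $O(\log(2N))$ literals, a warden that merely evaluates the clause on one challenge has advantage at least $1/(512\,nN^4)$.*

*Proof.* Run the encoder on the uniform channel on $\mathcal X$ with a uniform message. By Lemma 9, with probability at least $1/2$ some output $y$ is not in the sample list. The samples have pairwise Hamming distance at least $n/3$, except with probability $N^2e^{-n/18}=o(1)$. So with probability at least $1/4$, some output $y$ differs from all samples and has distance at least $n/6$ from all but at most one of them. Fix such a run.

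Let $w:=1+\lceil4\log(2N)\rceil$. Choose coordinates $i_1,\dots,i_w$ and a point $a\in\mathcal X$ independently and uniformly. Let $Q$ be the subcube of points that agree with $a$ on these coordinates.

The coordinate $i_1$ separates $y$ from its nearest sample with probability at least $1/n$. The other coordinates separate $y$ from all remaining samples with probability at least $1-N(5/6)^{w-1}\ge1/2$. Given the coordinates, $y\in Q$ holds with probability at least $2^{-w}\ge1/(64N^4)$. If all three events occur, $Q$ contains $y$ but no sample.

By averaging, there are a fixed $Q$ and a fixed message such that, with probability at least $1/(512\,nN^4)$, some output but no sample lies in $Q$. The set $\mathcal X\setminus Q$ is defined by one clause with at most $w$ literals. Running the encoder on this channel amounts to conditioning on the event that no sample lies in $Q$, which can only increase that probability. Genuine documents of the channel never lie in $Q$. □

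A clause with $w$ literals is a $w$-term DNF formula and also a decision tree with $w+1$ leaves. Hence secure and reliable stegosystems have rate $O(\log n)$ on channels described by $k$-term DNF formulas or by decision trees of size $k$, for every $k=\omega(\log n)$.

## 5 Conclusions

We have classified the finite Boolean constraint languages by the steganographic rate they allow. Assuming unique signatures, the four Schaefer classes allow the entropy up to a logarithmic factor, and all others allow no more than a constant factor above rejection sampling. Every one of these languages is properly learnable without false positives, so such learnability is not sufficient for a high rate. Independent sets show that efficient generation is not necessary. The infeasibility suspected in [8] for $k$-CNF channels holds for $k\ge3$ at entropy $n^\alpha$, but fails for $k=2$, and fails for every $k$ at sufficiently high entropy.

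Three questions remain open. We do not know whether the logarithmic factor in Theorem 2 is necessary, or whether blind decoders can attain rate $\Omega(\rho)$ on history-dependent channels. For 3-CNF channels, the entropy at which high rates become possible lies between $n^{1-o(1)}$ and about $2n/3$, and its exact value is unknown.
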